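\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Joint Pricing and Recycling Control of a Regulated Diffusion:\\
A Short Proof of Optimality for Price Sensitivity Below Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xie and Gao recently studied the joint choice of price and recycling investment when the recycling rate is a nondegenerate diffusion regulated on $[0,1]$ and demand is of Cobb--Douglas type with price sensitivity $a_1$. Their main result states that the Hamilton--Jacobi--Bellman (HJB) equation has a smooth nondecreasing solution, that this solution is the value function, and that its feedback policy is optimal. We give a short proof for $0<a_1<2$. Once the slope is truncated between zero and one explicit function, the intermediate value theorem fits the boundary condition, and convexity shows that the truncation is inactive. For $a_1\le1$, where the price is capped, we obtain the result as stated. For $1<a_1<2$ we obtain all of it except second-order smoothness at the endpoint $1$, which is false. The range is sharp: for $a_1\ge2$ the value function is infinite.

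\medskip\noindent
\textbf{Keywords:} recycling rate, regulated diffusion, joint control, HJB equation, truncation.

\noindent
\textbf{MSC Codes:} 93E20, 34B15, 60H10.
\end{abstract}

\tableofcontents

\section{Introduction}

A firm that recycles more spends less on virgin material and attracts more demand, but it must keep investing to sustain its recycling rate. Price and investment should therefore be chosen together. Xie and Gao \cite{XG} formulate this trade-off as a discounted control problem for a diffusion on $[0,1]$, regulated at both ends and penalized for regulation at zero.

Their main result has three parts. A smooth solution of the HJB equation dominates the value function \cite[Lemma 1]{XG}. Such a solution exists and has a bounded nonnegative derivative \cite[Proposition 2]{XG}. The corresponding feedback policy attains the bound \cite[Theorem 3]{XG}. Nearly all of the work lies in existence, because the equation is superlinear in the slope and the profit term can be unbounded. The argument in \cite{XG} follows a one-parameter family of solutions through a comparison lemma, a non-tangency lemma, two lemmas on extreme parameter values, and a proposition on the critical value. It differentiates the equation and distinguishes several cases for the demand exponents.

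In this article we show that this description of the family can be dispensed with. We assume the dynamics and Cobb--Douglas demand of \cite{XG}, nonzero volatility, and a price cap of at least the virgin-material cost when the price sensitivity $a_1$ is at most $1$. No result of \cite{XG} is used.

\subsection{Contributions}

(i) For $0<a_1<2$ we solve the HJB equation in two short steps (Proposition~\ref{prop:hjb}). The tools are the Picard--Lindel\"of theorem for a globally Lipschitz system, the intermediate value theorem, and the fact that a convex function lies below its chords. The proof does not compare solutions, differentiate the equation, or split into parameter cases. It also gives an explicit bound on the slope.

(ii) In the same range, one application of It\^o's formula gives the upper bound, the optimality of the feedback policy, and uniqueness for the HJB equation (Lemma~\ref{lem:ver} and Theorem~\ref{thm:main}).

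(iii) We show that this is the full extent to which the result holds. Proposition~2 of \cite{XG} asserts a solution in $C^2[0,1]$ for every $a_1>0$, and we prove exactly this for $a_1\le1$. For $a_1>1$ no such solution exists (Remark~\ref{rem:reg}). If $1<a_1<2$, the solution lies in $C^1[0,1]\cap C^2[0,1)$, the equation holds on $[0,1)$, and the conclusions about the control problem are unchanged. If $a_1\ge2$, the value is infinite and no admissible policy is optimal (Proposition~\ref{prop:inf}).

\subsection{Related literature}

The dynamics descend from Sethi's advertising model \cite{Sethi}, and the deterministic pricing and recycling problem is due to Schlosser, Chenavaz and Dimitrov \cite{SCD}. The regulated model, its HJB equation and the feedback formulas are from \cite{XG}, the only treatment of this problem known to us. We also take from \cite{XG} the plan of shooting from $x=0$, and the observation that monotonicity of the profit keeps the slope from becoming negative.

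Tuning a scalar parameter to meet a boundary condition, and then verifying by It\^o's formula, is an established method in drift control; see Ata, Harrison and Shepp \cite{AHS} and Ghosh and Weerasinghe \cite{GW}. Nikitin \cite{Nik} uses it for an ergodic problem with a merely integrable reward, together with the generalized It\^o formula that we need. The Hamiltonian there is Lipschitz in the slope, whereas ours is superlinear.

Truncating an equation between barriers and then showing that the truncation is inactive is the classical ``modified problem'' of the method of lower and upper solutions, developed by Scorza Dragoni and Nagumo; see De Coster and Habets \cite{DH}. In its usual form the barriers enclose the unknown function, and the slope requires a further hypothesis such as Nagumo's growth condition (cf.\ \cite{HP}). The standard two-sided condition fails here when the investment exponent $\gamma$ is below $2$. We place barriers on the slope alone. Our contribution is to choose them so that both the shooting and the removal of the truncation become immediate.

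\subsection{Organization}

Section~\ref{sec:mot} explains the idea. Section~\ref{sec:model} sets up the model and its HJB equation, and Section~\ref{sec:opt} proves optimality. Section~\ref{sec:ex} examines the three ranges of $a_1$, and Section~\ref{sec:con} concludes. The existence proof is in Appendix~\ref{app}.

\subsection{Notation}

We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, and $a^+=a\vee0$. Derivatives at endpoints are one-sided. Throughout, $\kappa=\sigma^2/2$, where $\sigma$ is the volatility.

\section{Motivation}\label{sec:mot}

This section is for orientation only. If the recycling rate did not decay, the HJB equation would read
\[
Q'=v,\qquad \kappa v'=\alpha Q-H(x,v)-G(x),\qquad v(0)=C_L,\quad v(1)=0.
\]
Here $G\ge0$ is nondecreasing, while $H$ is nonincreasing in $x$, nondecreasing in $v$, and zero at $v=0$. Replace $v$ on the right-hand sides by its truncation to a bounded interval $[0,B(x)]$. Then $\kappa v(1)$ differs from $\alpha Q(0)$ by a bounded amount, so some value of $Q(0)$ gives $v(1)=0$.

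Where $v<0$, the function $Q$ is constant, and so $v$ is concave. If we choose $\kappa B'=-G$, then where $v>B$ the derivative $\kappa(v-B)'=\alpha Q-H(x,B)$ is nondecreasing, and so $v-B$ is convex. A slope that leaves $[0,B]$ can therefore never return, and in particular cannot end at $v(1)=0$. Decay only adds an integrating factor to the definition of $B$.

\section{Stochastic model}\label{sec:model}

\subsection{Basic assumptions}

The following assumptions hold throughout. Let $\alpha,\delta,C_L,c_v,a_0,a_1,a_2>0$, $\gamma>1$ and $\sigma\ne0$. (The last condition is implicit in \cite{XG}, where the proof divides by $\sigma^2$.) At recycling rate $x\in[0,1]$, investment $u\ge0$ and price $p>0$, the drift, sales profit and net profit are
\[
R(u,x)=\gamma u^{1/\gamma}(1-x)-\delta x,\qquad
g(p,x)=a_0\,[p-c_v(1-x)]\,p^{-a_1}x^{a_2},\qquad
\pi=g(p,x)-u.
\]
Prices range over $\mathcal P=\{p\in\mathbb R:0<p\le p_0\}$, where $c_v\le p_0\le\infty$, and $p_0<\infty$ if $a_1\le1$. For $a_1>1$ the formulas of \cite{XG} correspond to $p_0=\infty$; a finite cap requires no extra work.

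\subsection{Joint stochastic control framework}

A \emph{control system} started at $r_0\in[0,1]$ consists of a filtered probability space with a Brownian motion $W$, progressively measurable controls $u\ge0$ and $p\in\mathcal P$, and continuous adapted processes $r,L,U$ such that
\begin{equation}\label{eq:sde}
dr(t)=R(u(t),r(t))\,dt+\sigma\,dW(t)+dL(t)-dU(t),\qquad r(0)=r_0,\qquad 0\le r(t)\le1.
\end{equation}
The processes $L$ and $U$ start at zero, are nondecreasing, and increase only when $r=0$ and $r=1$, respectively. The drift and the profit $\pi(t)=g(p(t),r(t))-u(t)$ are required to be almost surely locally integrable in time. Put
\[
\Pi_t=\int_0^t e^{-\alpha s}\big(\pi(s)\,ds-C_L\,dL(s)\big).
\]
The system is \emph{admissible} if $\Pi_t$ converges almost surely to an integrable limit $\Pi_\infty$. Its payoff is then $J=E[\Pi_\infty]$. The value $V(r_0)$ is the supremum of $J$ over admissible systems started at $r_0$.

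We use two standard facts of stochastic calculus.
\begin{enumerate}[(F1)]
\item Let $X$ be a continuous semimartingale with quadratic variation $\sigma^2t$. Almost surely, $X$ spends zero Lebesgue time at any given point, and $\int_0^t|\varphi(X(s))|\,ds<\infty$ for any given locally integrable Borel function $\varphi$. It\^o's formula holds in its usual form for $f(X)$ whenever $f\in C^1(\mathbb R)$ and $f'$ is locally absolutely continuous. This is the It\^o--Tanaka formula combined with the occupation times formula \cite[Chapter VI, \S1]{RY}.
\item If $b$ is bounded and Borel on $[0,1]$, then \eqref{eq:sde} with drift $b(r(t))$ has a weak solution for each $r_0$. This is Girsanov's theorem applied to regulated Brownian motion; see \cite[\S3.1]{AHS}.
\end{enumerate}

\subsection{Hamilton--Jacobi--Bellman equation}

The HJB equation is
\[
\alpha Q=\sup_{u\ge0,\ p\in\mathcal P}\big\{\kappa Q''+R(u,x)Q'+g(p,x)-u\big\},\qquad Q'(0)=C_L,\quad Q'(1)=0.
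\]
The two maximizations separate. For the investment,
\[
H(x,w):=\max_{u\ge0}\big\{\gamma u^{1/\gamma}(1-x)w-u\big\}=(\gamma-1)\big((1-x)w^+\big)^{\frac{\gamma}{\gamma-1}},
\]
with maximizer $u=((1-x)w^+)^{\gamma/(\gamma-1)}$. For the price, we have
$\partial_pg=a_0x^{a_2}p^{-a_1-1}[(1-a_1)p+a_1c_v(1-x)]$.
Hence, for $x<1$, the maximum $G(x):=\max_{p\in\mathcal P}g(p,x)$ is attained at
\begin{equation}\label{eq:p}
p^*(x)=\begin{cases}
p_0,& a_1\le1,\\[2pt]
p_0\wedge\dfrac{a_1c_v(1-x)}{a_1-1},& a_1>1.
\end{cases}
\end{equation}
By (F1) the price charged at $x=1$ is immaterial, and we let $p^*(1)$ be any element of $\mathcal P$.

The margin $p^*(x)-c_v(1-x)$ is nonnegative, so $0\le G(x)\le g(p^*(x),y)\le G(y)$ for $x\le y<1$. Thus
\begin{equation}\label{eq:G}
G\text{ is continuous, nonnegative and nondecreasing on }[0,1).
\end{equation}
If $a_1\le1$, then $G=g(p_0,\cdot)$ is defined and continuous on all of $[0,1]$. If $a_1>1$, then
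\[
G(x)=c\,(1-x)^{1-a_1}x^{a_2},\qquad c=a_0c_v^{1-a_1}(a_1-1)^{a_1-1}a_1^{-a_1},
\]
for $x$ near $1$, and for all $x<1$ when $p_0=\infty$. In particular, \emph{$G$ is integrable if and only if $a_1<2$.}

The HJB equation now takes the form
\begin{equation}\label{eq:hjb}
\kappa Q''=\alpha Q+\delta xQ'-H(x,Q')-G(x),\qquad Q'(0)=C_L,\quad Q'(1)=0.
\end{equation}
By a \emph{solution} we mean a function $Q\in C^1[0,1]\cap C^2[0,1)$ that satisfies the equation on $[0,1)$ and both boundary conditions.

\begin{remark}\label{rem:reg}
For any solution, $\kappa Q''+G$ extends continuously to $[0,1]$. Since $Q'$ is bounded and $G\ge0$, integrating over $[0,x]$ and letting $x\uparrow1$ shows that $G$ is integrable. Hence $Q''$ is integrable too, and $Q'$ is absolutely continuous on $[0,1]$. Moreover:
\begin{enumerate}[(i)]
\item if $a_1\le1$, every solution lies in $C^2[0,1]$ and satisfies the equation at $x=1$ as well;
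\item if $a_1>1$, every solution has $Q''(x)\to-\infty$ as $x\uparrow1$, so none lies in $C^2[0,1]$;
\item if $a_1\ge2$, there is no solution.
\end{enumerate}
\end{remark}

\section{Optimality}\label{sec:opt}

Given a solution $Q$ and a control system, we measure how far the controls fall short of the two maxima. Whenever $r(t)<1$, and so for almost every $t$, let
\[
\Delta(t)=\big[G(r)-g(p,r)\big]+\big[H(r,Q'(r))-\gamma u^{1/\gamma}(1-r)Q'(r)+u\big]\ \ge0,
\]
where $r,u,p$ are evaluated at $t$.

\begin{lemma}[Verification]\label{lem:ver}
Let $Q$ be a solution of \eqref{eq:hjb}. Then $V\le Q$ on $[0,1]$. Any control system with $\Delta=0$ almost everywhere is admissible and has $J=Q(r_0)$.
\end{lemma}

\begin{proof}
Extend $Q$ affinely to a $C^1$ function on $\mathbb R$. By Remark~\ref{rem:reg} and (F1), It\^o's formula applies to $e^{-\alpha t}Q(r(t))$. Along the path, \eqref{eq:hjb} gives $\kappa Q''+RQ'-\alpha Q=-\pi-\Delta$ for almost every $t$, and the boundary conditions give $Q'(r)(dL-dU)=C_L\,dL$. Therefore
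\[
\Pi_t=Q(r_0)-e^{-\alpha t}Q(r(t))+N_t-\int_0^te^{-\alpha s}\Delta(s)\,ds,\qquad
N_t=\sigma\int_0^te^{-\alpha s}Q'(r(s))\,dW(s).
\]
Since $Q'$ is bounded, $N$ is an $L^2$-bounded martingale. It converges almost surely to an integrable $N_\infty$ of mean zero. Since $Q$ is bounded on $[0,1]$,
\[
\lim_{t\to\infty}\Pi_t=Q(r_0)+N_\infty-\int_0^\infty e^{-\alpha s}\Delta(s)\,ds\qquad\text{almost surely}.
\]
Both assertions follow on taking expectations.
\end{proof}

The next proposition supplies the solution. It is proved in Appendix~\ref{app}.

\begin{proposition}\label{prop:hjb}
Let $0<a_1<2$. Then \eqref{eq:hjb} has a solution $Q$ with
\[
0\le Q'\le M:=C_L\vee\frac{2}{\sigma^2}\int_0^1e^{\delta(1-y^2)/\sigma^2}G(y)\,dy\qquad\text{on }[0,1].
\]
If $a_1\le1$, then $Q\in C^2[0,1]$ and the equation holds on all of $[0,1]$.
\end{proposition}

\begin{theorem}\label{thm:main}
Let $0<a_1<2$. Then \eqref{eq:hjb} has exactly one solution $Q$, and $V=Q$. Let $p^*$ be given by \eqref{eq:p}, and let
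\[
u^*(x)=\big((1-x)Q'(x)\big)^{\frac{\gamma}{\gamma-1}}.
\]
For every $r_0\in[0,1]$, equation \eqref{eq:sde} with $u(t)=u^*(r(t))$ has a weak solution $r^*$. Every such solution, with the controls $u^*(r^*(t))$ and $p^*(r^*(t))$, is admissible and optimal.
\end{theorem}

\begin{proof}
Let $Q$ be any solution, and define $u^*$ with $(Q')^+$ in place of $Q'$. The drift $R(u^*(x),x)$ is continuous on $[0,1]$, so a weak solution exists by (F2). Along any weak solution $r^*$, (F1) shows that $\pi=G(r^*)-u^*(r^*)$ almost everywhere and that this process is locally integrable. Both maxima are attained, so $\Delta=0$ almost everywhere. By Lemma~\ref{lem:ver} the system is admissible and
\[
Q(r_0)=J\le V(r_0)\le Q(r_0).
\]
Thus every solution equals $V$. By Proposition~\ref{prop:hjb} a solution exists, and it has $(Q')^+=Q'$.
\end{proof}

\begin{remark}
The optimal system remains admissible if sales profit, investment and penalty are each required to have a finite discounted expectation. The investment and the drift are bounded, so It\^o's formula for $e^{-\alpha t}(1-r^*(t))^2$ gives $E\int_0^\infty e^{-\alpha t}\,dL(t)<\infty$. The nonnegative sales term then has finite expectation because $J$ is finite.
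\end{remark}

\section{Examples}\label{sec:ex}

We first evaluate the slope bound in the two settings simulated in \cite[Section 5]{XG}.

\begin{example}[$1<a_1<2$]
Take $C_L=\delta=0.5$, $\sigma^2=2$, $\gamma=5$, $a_1=1.1$, $a_2=5$, $c_v=0.2$ and $p_0=\infty$. Then $c<0.85\,a_0$ and
\[
\int_0^1y^5(1-y)^{-0.1}\,dy=\frac{5!}{0.9\cdot1.9\cdots5.9}<0.215.
\]
As $e^{1/4}<1.29$, we get $M\le0.5\vee0.24\,a_0$. For $a_0\le2$ this gives $0\le V'\le\frac12$ and $u^*(x)\le((1-x)/2)^{5/4}$, although $V''$ is unbounded.
\end{example}

\begin{example}[$0<a_1\le1$]
The constant price $p_0$ is optimal and $V\in C^2[0,1]$. Since $G(x)\le a_0p_0^{1-a_1}x^{a_2}$,
\[
0\le V'\le C_L\vee\frac{2a_0p_0^{1-a_1}e^{\delta/\sigma^2}}{\sigma^2(a_2+1)},
\]
whatever the values of $\alpha$ and $\gamma$.
\end{example}

In the remaining range the control problem degenerates. The following result is needed only to show that Theorem~\ref{thm:main} is sharp.

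\begin{proposition}\label{prop:inf}
If $a_1\ge2$, then $V(r_0)=\infty$ for every $r_0\in[0,1]$. In particular, no admissible system is optimal.
\end{proposition}

\begin{proof}
For integers $n\ge1/c_v$, allow only the prices in $\mathcal P\cap[1/n,\infty)$. The maximizer becomes $p^*\vee(1/n)$. The maximal profit $G_n$ is bounded, it satisfies \eqref{eq:G} for the same reason as $G$, and $G_n\uparrow G$ on $[0,1)$. The arguments of Section~\ref{sec:opt} and Appendix~\ref{app} use only \eqref{eq:G}, integrability and a Borel maximizer. So the restricted value $Q_n$ is a nondecreasing solution of \eqref{eq:hjb} with $G_n$ in place of $G$, and $V(r_0)\ge Q_n(r_0)\ge Q_n(0)$.

Suppose that $Q_n(0)\le K$ for some $K\ge0$ and all $n$. Put $S=Q_n-Q_n(0)+Q_n'\ge0$ and $\lambda=1+(\alpha+\delta)/\kappa$. Since $H\ge0$, the equation gives $\kappa(S'-\lambda S)\le\alpha K-G_n$. Multiply by $e^{-\lambda x}$ and integrate, using $S(0)=C_L$ and $S(1)\ge0$, to get
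\[
\int_0^1G_n(x)\,dx\le e^{\lambda}(\kappa C_L+\alpha K).
\]
By monotone convergence, this contradicts $\int_0^1G=\infty$.
\end{proof}

\section{Conclusion}\label{sec:con}

Under the assumptions of Section~\ref{sec:model}, the feedback policy of Xie and Gao is optimal exactly when $a_1<2$. The demand model enters the existence proof only through \eqref{eq:G} and the integrability of $G$. The same proof therefore applies to any demand whose maximal profit has these properties and is attained by a Borel price rule. The argument is one-dimensional and stationary, and it does not address time-dependent versions of the model.

\appendix

\section{Proof of Proposition~\ref{prop:hjb}}\label{app}

Since $G$ is nonnegative and integrable, the function
\[
A(x)=\frac1\kappa\int_0^xe^{\delta(x^2-y^2)/\sigma^2}G(y)\,dy
\]
is continuous and nondecreasing on $[0,1]$. It satisfies $\kappa A'=\delta xA+G$ on $[0,1)$, and $M=C_L\vee A(1)$. Put $B=M-A$. Then $B$ is nonincreasing, $0\le B\le M$, and $B(0)\ge C_L$.

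For $k\in\mathbb R$, consider the truncated system
\begin{equation}\label{eq:trunc}
Y'=T,\qquad \kappa v'=\alpha Y+\delta xT-H(x,T)-G,\qquad\text{where } T=v^+\wedge B,
\end{equation}
with $Y(0)=k$ and $v(0)=C_L$. Adding the equation for $A$ removes $G$ and puts the second equation in the equivalent form
\begin{equation}\label{eq:shift}
\kappa(v-B)'=\alpha Y+\delta x(T+A)-H(x,T).
\end{equation}
We have $0\le T\le M$, and $H$ is Lipschitz on $[0,1]\times[0,M]$. In the unknowns $(Y,v-B)$, the right-hand sides are therefore continuous on $[0,1]\times\mathbb R^2$ and globally Lipschitz in the unknowns, uniformly in $x$. By the Picard--Lindel\"of theorem there is a unique solution on $[0,1]$, and it depends continuously on $k$. Note that $v\in C[0,1]\cap C^1[0,1)$.

\medskip\noindent
\emph{Step 1: the boundary condition.} Since $0\le T\le M$ and $0\le Y-k\le M$, integrating \eqref{eq:trunc} shows that $\kappa v(1)-\alpha k$ is bounded uniformly in $k$. By the intermediate value theorem, $v(1)=0$ for some $k$. Fix this $k$.

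\medskip\noindent
\emph{Step 2: the truncation is inactive.} Each of the functions $-v$ and $v-B$ is convex on every open interval on which it is positive:
\begin{itemize}
\item Where $v<0$, we have $T=0$, so $Y$ is constant. By \eqref{eq:trunc}, $\kappa(-v)'=G-\alpha Y$, which is nondecreasing.
\item Where $v>B$, we have $T=B$. By \eqref{eq:shift}, $\kappa(v-B)'=\alpha Y+\delta Mx-H(x,B(x))$. This is nondecreasing, because $Y'\ge0$ and $(1-x)B(x)$ is nonnegative and nonincreasing.
\end{itemize}
Both functions are continuous on $[0,1]$ and nonpositive at $0$ and $1$. If either were positive somewhere, it would be positive and convex between two of its zeros, which is impossible. Hence $0\le v\le B$, that is, $T=v$.

\medskip
Consequently $Q=Y$ solves \eqref{eq:hjb}, and $0\le Q'=v\le M$. The assertion for $a_1\le1$ is Remark~\ref{rem:reg}(i). \qed

\end{document}
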